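\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\tb}{\bar t}

\begin{document}
\title{Adaptive Group Testing with a Constant Number of Positive Responses per Defective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Group testing} identifies up to $d$ defectives among $n$ elements by testing pools of elements. In a variant introduced by De Bonis, at most $y$ tests may receive a positive response. We ask how many adaptive tests are needed when $k=\lfloor y/d\rfloor\geq1$ is a constant, and what the $y\bmod d$ leftover responses are worth.

For $y=kd$, with $d\to\infty$ and $n/d\to\infty$, we prove that the optimal worst-case number of tests is $(1+o(1))e^{1/k-1}kd(n/d)^{1/k}$. Thus a deterministic, error-free strategy asymptotically attains the counting bound. For $k=2$ it improves on Dorfman's procedure by a factor $\sqrt e$ with the same budget of positive responses.

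The leftover responses do not lower the exponent of $n$. For $y=(k+1)d-j$, $1\leq j\leq d$, and large $n/d$, the optimal expected number of tests of an error-free randomized strategy is $\Theta\big(j(n/d)^{1/k}+d(n/d)^{1/(k+1)}\big)$. For deterministic strategies we determine the order when $j=\Theta(d)$ or $j=O(1)$, and we show that the optimum is $(1+o(1))(k!\,n)^{1/k}$ when $j=1$ and $d=o(n^{1/k^2})$.
\end{abstract}

\section{Introduction}

In {\em group testing}, a set of $n$ elements contains an unknown subset $D$ of at most $d$ defectives. A test on a subset, or {\em pool}, is positive if the pool meets $D$ and negative otherwise, and the task is to determine $D$. The subject began with Dorfman's proposal for screening blood samples \cite{dorfman}. We refer to \cite{survey} for its development and applications.

De Bonis \cite{debonis} studied the case in which positive tests are harmful, because they wear out the equipment or expose the operator to radiation. A strategy is then given a {\em budget} $y$ and may never receive more than $y$ positive responses. Individual testing has budget $d$ and uses $n$ tests. Dorfman's procedure tests disjoint pools and then every member of each positive pool. It has budget $2d$ and uses about $2\sqrt{nd}$ tests.

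The more harmful a positive test is, the more such small budgets matter. This suggests two questions. Is Dorfman's procedure the best use of two positive responses per defective, and what is the best use of $k$? What is gained from two and a half?

\subsection{Summary of results}

Let $t(d,n,y)$ be the optimal worst-case number of tests of a deterministic adaptive strategy with budget $y$. Let $\tb(d,n,y)$ be the corresponding expected number for randomized strategies that never err and never exceed the budget. De Bonis \cite{debonis} observed that $t=t(d,n,y)$ satisfies the {\em counting bound} $\sum_{i\leq y}\binom ti\geq\binom nd$, and she analyzed Li's algorithm \cite{li} with $y/d$ stages. When $d$ divides $y$ and $y\leq t/3$, her results read
\begin{equation}\label{eq:old}
\frac ye\left(\frac nd\right)^{d/y}\leq t(d,n,y)\leq y\left(\frac nd\right)^{d/y}+y .
\end{equation}
Damaschke \cite{damaschke} improved the upper bound by searching for one defective at a time with pools of decreasing sizes. His constant becomes optimal in the limit of many positive responses per defective. For few responses per defective, he observed that randomization saves a further fraction of the tests. A factor $e$ also separates the adaptive bounds of \cite{gebhard,tan} under the stricter constraint that each element takes part in at most $k$ tests.

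Our main result, Theorem \ref{thm:main}, gives the exact constant for every fixed $k$. If $d\to\infty$ and $n/d\to\infty$, then
$$t(d,n,kd)=(1+o(1))\,e^{1/k-1}\,kd\left(\frac nd\right)^{1/k},$$
and the same holds for $\tb$. In particular, randomization gives no asymptotic gain at these budgets. With two positive responses per defective the optimum is about $1.21\sqrt{nd}$ tests, against Dorfman's $2\sqrt{nd}$.

For $k=2$ the strategy is easy to describe. A typical test contains one element carried over from the latest unexplained positive pool, together with a batch of fresh elements. A positive response is ambiguous, but we spend nothing on resolving it and move on to the new pool. If all fresh elements of that pool are eventually cleared, then the carried element is defective, and it explains two positive responses. Pools that mix old and fresh elements are known in classical group testing \cite{allemann,sobel}. The difficulty here is to choose the batch sizes so that the strategy is efficient for every sequence of responses, while the backlog of unexplained pools stays bounded. We encode this choice in a tree.

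We then consider budgets $y=(k+1)d-j$ with $1\leq j\leq d$. The analysis in \cite{debonis} sets integrality aside, and (\ref{eq:old}) suggests that the exponent $d/y$ varies smoothly with the budget. In fact the exponent is $1/\lfloor y/d\rfloor$. For example, $t(2,n,5)$ is asymptotic to $\sqrt{2n}$, and is not of order $n^{2/5}$. For fixed $k$ and large $n/d$, Theorem \ref{thm:all} gives
$$\tb(d,n,y)=\Theta\left(j\left(\frac nd\right)^{1/k}+d\left(\frac nd\right)^{1/(k+1)}\right).$$
Deterministic strategies achieve the same order when $j=\Theta(d)$. They always need $\Omega(n^{1/k})$ tests, however, so for $j=1$ and $n$ large in terms of $d$ they are worse by a factor $\Theta(d^{1/k})$. We do not determine the deterministic order in the whole range $1\ll j\ll d$.

Section \ref{sec:lower} contains the lower bounds. In Section \ref{sec:trees} we introduce our trees, derive a strategy from them, and construct asymptotically optimal ones. Section \ref{sec:all} treats arbitrary budgets.

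\section{Negative results}\label{sec:lower}

\begin{definition}
Let $n\geq d\geq1$ and $y\geq d$ be integers. A deterministic adaptive strategy has {\em budget} $y$ if it determines every set of at most $d$ defectives among $n$ elements with at most $y$ positive responses. We denote by $t(d,n,y)$ the minimum worst-case number of tests of such a strategy. We denote by $\tb(d,n,y)$ the infimum, over probability distributions on such strategies, of the expected number of tests on the worst set of defectives.
\end{definition}

Clearly $\tb\leq t$, and both are non-increasing in $y$. Every budget can be written uniquely as
\begin{equation}\label{eq:kj}
y=(k+1)d-j,\qquad k\geq1,\quad 1\leq j\leq d,
\end{equation}
and then $k=\lfloor y/d\rfloor$. Put $N(\tau,\ell)=\sum_{i=0}^{\ell}\binom\tau i$ and $N(\tau,-1)=0$. For $\ell\geq1$ we have
\begin{equation}\label{eq:N}
N(\tau,\ell)\leq\binom{\tau+\ell}{\ell}\leq\frac{(\tau+\ell)^\ell}{\ell!}\leq\left(\frac{e(\tau+\ell)}{\ell}\right)^{\ell}.
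\end{equation}

Our first bound applies the counting argument of \cite{debonis} to only $j$ of the defectives.

\begin{theorem}\label{thm:count}
Let $y$ be as in (\ref{eq:kj}). Put $u=kj$ and $B=\binom nd\big/\binom n{d-j}$. Then
$$\tb(d,n,y)\geq\frac{u}{u+1}\cdot\frac ue\,B^{1/u}-u .$$
\end{theorem}
\begin{proof}
Fix a deterministic strategy with budget $y$ and a set $D$ of $d$ defectives. Assign each positive test to one defective that it contains, and let $D'$ consist of $j$ defectives with the fewest assigned tests. These have at most $kj$ tests in total. Otherwise one of them, and hence every member of $D\setminus D'$, would have at least $k+1$, and there would be more than $kj+(k+1)(d-j)=y$ positive tests.

Let $I$ be the set of indices of the positive tests that miss $D\setminus D'$. These tests are assigned to $D'$, so $|I|\leq u$. The pair $(D\setminus D',I)$ determines the whole run, since the $i$-th test is positive exactly when $i\in I$ or its pool meets $D\setminus D'$. Hence the pair determines $D$. It follows that the strategy stops within $\tau$ tests on at most $\binom n{d-j}N(\tau,u)$ sets of size $d$.

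Let $X$ be the number of tests on a uniformly random $d$-set, and put $x_0=(u/e)B^{1/u}$. By (\ref{eq:N}), $\Pr\{X+u\leq x\}\leq(x/x_0)^u$ for all $x\geq0$. Therefore
$$E[X]+u\geq\int_0^{x_0}\big(1-(x/x_0)^u\big)\,dx=\frac{u}{u+1}\,x_0 .$$
Averaging over strategies proves the theorem.
\end{proof}

For deterministic strategies and small $j$, the next bound is stronger. Its proof runs $d$ copies of the familiar adversary for the egg-dropping puzzle.

\begin{theorem}\label{thm:adv}
Let $y$ be as in (\ref{eq:kj}) and let $t=t(d,n,y)$. Then $N(t,k)\geq n-d+2$. In particular, $t\geq(k!\,(n-d))^{1/k}-k$.
\end{theorem}
\begin{proof}
Suppose that $n\geq N(t,k)+d-1$. The adversary maintains pairwise disjoint sets $U,A_1,\ldots,A_a$, with $a\leq d$, and gives each $A_i$ a level $\ell_i\in\{-1,0,\ldots,k-1\}$. Sets of level $-1$ are singletons. When $\tau$ of the $t$ tests remain, it ensures that
$$|A_i|>N(\tau,\ell_i)\ \mbox{ for all }i,\qquad |U|\geq N(\tau,k)+d-a-1\ \mbox{ if }a<d.$$
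Initially $a=0$ and $U$ contains all elements. A pool $P$ is answered by the first rule that applies.
\begin{enumerate}
\item If $\ell_i\geq0$ and $|P\cap A_i|>N(\tau-1,\ell_i-1)$ for some $i$, answer positively. For one such $i$, replace $A_i$ by $P\cap A_i$ and lower $\ell_i$ by one. If the level becomes $-1$, keep only one element.
\item If $P$ contains a set of level $-1$, answer positively.
\item If $a<d$ and $|P\cap U|>N(\tau-1,k-1)$, answer positively. Move exactly $N(\tau-1,k-1)+1$ elements of $P\cap U$ to a new set of level $k-1$.
\item Otherwise answer negatively and remove the elements of $P$ from all the sets.
\end{enumerate}
The inequalities are preserved because $N(\tau,\ell)=N(\tau-1,\ell)+N(\tau-1,\ell-1)$ for $\ell\geq0$.

Every choice of one element from each $A_i$ is consistent with all the answers. If $a<d$, it remains so after adding an element of the non-empty set $U$. Hence the strategy can stop only when $a=d$ and all the $A_i$ are singletons, which forces all levels to be $-1$. By then it has received at least $(k+1)d>y$ positive responses, a contradiction. The last claim follows from (\ref{eq:N}).
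\end{proof}

\section{Trees and group testing}\label{sec:trees}

We will use as a subroutine a depth-first version of Li's algorithm \cite{li}, in the spirit of Sterrett \cite{sterrett}. We call it the {\em block search} with $k$ levels. Non-defective elements are called {\em good}.

\begin{lemma}\label{lem:block}
Let $k,q\geq1$ be integers. The set $D$ of defectives in a list of $n\geq1$ elements can be found with $k|D|$ positive responses and at most $\lceil n/q^{k-1}\rceil+|D|(1+(k-1)q)$ tests. When the $i$-th defective is found, there have been $ki$ positive responses, and the classified elements are exactly those up to that defective. For $|D|\leq d$ and $q=\lceil(n/d)^{1/k}\rceil$, there are at most $kd(n/d)^{1/k}+kd+1$ tests.
\end{lemma}
\begin{proof}
Repeatedly test the first $q^{k-1}$ unclassified elements, or all of them if fewer remain. After a positive response, cut the pool into at most $q$ consecutive blocks of size at most $q^{k-2}$ and test them in order until one is positive. Continue in this way inside that block, down to block size $q^0=1$. This finds the first defective of the pool with $k$ positive responses and at most $1+(k-1)q$ tests. The elements before it are good, and those after it are left unclassified. The bounds follow.
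\end{proof}

In the rest of this section, up to Theorem \ref{thm:main}, we assume $k\geq2$ and write $m=k-1$.

\subsection{A strategy based on the chains of a tree}

Our trees are finite and rooted, and the children of each vertex are ordered from left to right. The height is the largest distance from the root. A {\em chain} is a downward path $v_1,\ldots,v_k$ with $k$ vertices. Let $f(v)$ be the number of chains that start at $v$. Given an integer $Q$, the {\em deficit} of $v$ is $g(v)=Q-f(v)$. Let $\lambda(v)$ be the total deficit of the siblings to the left of $v$, and let $\Lambda(v)$ be the total deficit of the children of $v$.

\begin{definition}
Let $Q,R,L$ be positive integers with $R<Q$. A {\em $(Q,R,L)$-tree} is a tree such that
\begin{itemize}
\item[(i)] $f(v)\geq R$ if $v$ is the root, and $f(v)<R$ for every other vertex;
\item[(ii)] every chain $v_1,\ldots,v_k$ satisfies $\lambda(v_2)+\cdots+\lambda(v_k)+\Lambda(v_k)<L+Q$.
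\end{itemize}
\end{definition}

Vertices will correspond to tests, and the test at $v$ will contain $f(v)$ fresh elements. The deficit measures how far this falls short of $Q$. Condition (ii) bounds the total shortfall caused by one defective.

We regard each chain as a container for at most one element. The unclassified elements that are in no chain form the {\em supply}. Initially all elements are in the supply, no vertex is {\em open}, and we visit the root.

\medskip\noindent{\bf Visiting a vertex $v$.}
\begin{enumerate}
\item If the supply has fewer than $R$ elements, the strategy becomes {\em dry}, and it remains dry from then on. If it is dry and $v$ is the root, classify the supply by the block search with $k$ levels and stop.
\item Unless the strategy is dry, move one element from the supply into each chain that starts at $v$. At the root, fill only $R$ chains.
\item Test the pool of all elements held by chains that contain $v$.
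\item If the response is positive, $v$ becomes open. Visit its first child, or close $v$ if it is a leaf.
\item If the response is negative, declare the elements of the pool good and remove them. If $v$ is the root, visit it again. Otherwise visit the next sibling of $v$, or close the parent of $v$ if there is no next sibling.
\end{enumerate}

\noindent{\bf Closing a vertex $w$.} Let $v_1,\ldots,v_k=w$ be the chain that ends at $w$. Declare its element defective and remove it. Return to the supply all other elements held by chains that start at one of $v_1,\ldots,v_k$. These $k$ vertices cease to be open. Visit $v_1$.

\medskip
At the start of each visit, the open vertices are exactly the proper ancestors of the visited vertex, and only chains that start at open vertices are occupied. The next lemma shows that closing is well defined and correct.

\begin{lemma}\label{lem:close}
Whenever a vertex $w$ is to be closed, there is a chain that ends at $w$, and it holds a defective.
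\end{lemma}
\begin{proof}
Let $x$ be a defective in the test that last opened $w$. It is held by a chain $C$ that contains $w$. While $w$ stays open, $x$ stays in $C$: no negative pool contains $x$, and a closing that leaves $w$ open only empties chains that start strictly below $w$. If $C$ contained a child $c$ of $w$, then all tests at $c$ in this period would be positive. But $w$ is closed only after each of its children has had a negative test in this period. Hence $C$ ends at $w$.
\end{proof}

\begin{theorem}\label{thm:alg}
Given a $(Q,R,L)$-tree of height at most $H$, the above strategy determines $D$ with exactly $k|D|$ positive responses. If $|D|\leq d$, the number of tests is at most
\begin{equation}\label{eq:alg}
\frac{n+d(L+Q)}{R}+\frac{H(L+Q)}{Q-R}+kd\left(\frac{(H+1)R}{d}\right)^{1/k}+2kd+1 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:close} all declarations are correct, and there are at most $|D|$ closings. Between closings the strategy moves forward in depth-first order, except after negative tests at the root, each of which removes $R$ elements. Hence it terminates.

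Each positive test in the tree opens one vertex. Each closing identifies one defective and reduces the number of open vertices by $k$. No vertex is open when the block search begins. Together with Lemma \ref{lem:block}, this gives exactly $k|D|$ positive responses.

We now count the negative tests in the tree. Charge a negative test at a non-root vertex to the closing that ends the current open period of its parent. The closing with chain $v_1,\ldots,v_k$ is charged one test for each left sibling of $v_2,\ldots,v_k$ and one for each child of $v_k$. By (ii), the deficits of these tests add up to less than $L+Q$. By (i), each of these deficits exceeds $Q-R$.

Suppose that there are $N_1$ negative tests before the strategy becomes dry. Such a test classifies $R$ elements at the root, and at least $f(v)\geq R-g(v)$ elements at any other vertex $v$. Summing over these tests gives $RN_1\leq n+d(L+Q)$.

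When the strategy becomes dry, at most $H$ vertices are open. From then on every occupied chain starts at one of them. Each later closing therefore empties, permanently, all chains that start at one of these vertices, so there are at most $H$ later closings. All later negative tests in the tree are charged to them, and so there are at most $H(L+Q)/(Q-R)$ such tests.

Finally, fewer than $(H+1)R$ elements are unclassified when the strategy becomes dry. Lemma \ref{lem:block} bounds the cost of the final block search, and adding at most $kd$ positive tests in the tree gives (\ref{eq:alg}).
\end{proof}

\subsection{Construction of the trees}

We build trees greedily from the leaves up, adding children to a vertex for as long as the allowance $L$ is not used up. We must show that some vertex then reaches $f(v)\geq R$. To do so, we associate with the construction a weighted set of binary words. Its total weight would be finite if no vertex did, and we show that it is infinite.

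Fix positive integers $J$ and $L$, and put $H=Jm$. A sequence $\sigma=(s_1,\ldots,s_h)$ of non-negative integers is {\em admissible} if $0\leq h\leq H$ and every sum of at most $k$ consecutive terms is less than $L$. Its admissible extensions by one term are the sequences $\sigma s$ with $0\leq s<b(\sigma)$. Here $b(\sigma)=0$ if $h=H$, and otherwise $b(\sigma)$ is $L$ minus the sum of the last $\min\{h,m\}$ terms.

For admissible $\sigma$ we define a set $\W(\sigma)$ of binary words by downward induction on the length of $\sigma$. It consists of all concatenations of zero or more words of the form
\begin{equation}\label{eq:basic}
0^{r_1}1W_1\,0^{r_2}1W_2\cdots0^{r_m}1W_m\,0^{L-r_1-\cdots-r_m},
\end{equation}
where $\sigma r_1\cdots r_m$ is admissible and $W_i\in\W(\sigma r_1\cdots r_i)$ for each $i$.

The next proof uses the cycle lemma of Dvoretzky and Motzkin \cite{dm}, and a factorization of the kind used for generalized Dyck words \cite{duchon}.

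\begin{lemma}\label{lem:words}
The set $\W(\emptyset)$ contains at least $\frac1J\binom{J(L+m)-1}{Jm}$ words with $Jm$ ones and $JL$ zeros.
\end{lemma}
\begin{proof}
Let $\B$ be the set of words with $Jm$ ones and $JL$ zeros in which the $(iL)$-th zero is preceded by at least $im$ ones, for $i=1,\ldots,J$. There are $\binom{J(L+m)-1}{Jm}$ words with $Jm$ ones and $JL$ zeros that end in $0$. Cut such a word after every $L$-th zero, and give each of the $J$ pieces a value equal to its number of ones minus $m$. The values add up to $0$. Rotating the pieces so as to start just after a minimum partial sum gives a word of $\B$. Each word of $\B$ arises at most $J$ times, so it suffices to prove that $\B\subseteq\W(\emptyset)$.

Read a word of $\B$ from left to right, and append each letter to a {\em residue}, initially empty. Write the residue as $0^{s_1}1\cdots0^{s_h}1\,0^{s_{h+1}}$. Whenever $h\geq m$ and the last $k$ exponents add up to $L$, delete the suffix $0^{s_{h-m+1}}1\cdots1\,0^{s_{h+1}}$. This suffix has $m$ ones and $L$ zeros. After a deletion the residue is empty or ends in $1$.

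We claim that after each step every sum of at most $k$ consecutive exponents is less than $L$. Appending a $1$ preserves this property. If appending a $0$ violates it and $h\geq m$, then a deletion restores it. If appending a $0$ violated it with $h<m$, after $i$ earlier deletions, then we would have read $(i+1)L$ zeros and fewer than $(i+1)m$ ones. This is excluded by the definition of $\B$, and the claim follows. Since the word has only $H$ ones, $(s_1,\ldots,s_h)$ is always admissible.

The final residue has $im$ ones and $iL$ zeros for some $i\geq0$. If $i\geq1$, its $im+1\leq ik$ exponents split into $i$ groups of at most $k$ consecutive terms, which gives fewer than $iL$ zeros. Hence the final residue is empty.

It remains to prove the following statement, whose case $h=0$ gives the lemma. Suppose that the residue is $Z=0^{s_1}1\cdots0^{s_h}1$ both before and after a factor $W$ is read, and that no letter of $Z$ is deleted in between. Then $W\in\W(s_1,\ldots,s_h)$.

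We use downward induction on $h$. Cutting $W$ at every return to $Z$, we may assume that $W$ is non-empty and that the first return is at its end. The last deletion then removes a word $0^{r_1}1\cdots0^{r_m}1\,0^{L-r_1-\cdots-r_m}$ that directly follows $Z$. The other letters of $W$ form maximal runs, each of which was completely deleted before the next letter was read. A deletion never leaves a residue that ends in $0$, and there was no earlier return to $Z$. So each run directly follows one of these $m$ ones. By induction, the run after the $i$-th of them lies in $\W(s_1,\ldots,s_h,r_1,\ldots,r_i)$. Thus $W$ has the form (\ref{eq:basic}).
\end{proof}

\begin{theorem}\label{thm:tree}
Let $J,L,Q,R$ be positive integers with $R<Q$. If
\begin{equation}\label{eq:cond}
\binom{J(L+m)-1}{Jm}\geq JQ^{kJ},
\end{equation}
then there is a $(Q,R,L)$-tree of height at most $Jm$.
\end{theorem}
\begin{proof}
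Suppose that there is none. By downward induction on the length of $\sigma$, we construct for each admissible $\sigma$ a tree $T(\sigma)$ in which every vertex has $f(v)<R$, and hence $1\leq g(v)\leq Q$. Its root is labelled $\sigma$. The subtrees of the root are $T(\sigma\lambda_1),T(\sigma\lambda_2),\ldots$, taken for as long as $\lambda_i<b(\sigma)$. Here $\lambda_1=0$, and $\lambda_{i+1}-\lambda_i$ is the deficit of the root of $T(\sigma\lambda_i)$.

The label of a non-root vertex $v$ ends with $\lambda(v)$. So if the last vertex of a chain $v_1,\ldots,v_k$ has label $\sigma'$, then
$$\Lambda(v_k)<b(\sigma')+Q\leq L-\lambda(v_2)-\cdots-\lambda(v_k)+Q .$$
Thus $T(\sigma)$ satisfies (ii), and its height is at most $H=Jm$. If its root had $f\geq R$, it would be a $(Q,R,L)$-tree. Hence its root has $f<R$, and the induction continues.

Next we map each admissible sequence to a vertex of $T(\emptyset)$. Let $\phi(\emptyset)$ be the root, and let $\phi(\sigma s)$ be the child $c$ of $\phi(\sigma)$ with
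\begin{equation}\label{eq:round}
\lambda(c)\leq s<\lambda(c)+g(c).
\end{equation}
This child exists. Indeed, by induction the label $\sigma'$ of $\phi(\sigma)$ is termwise at most $\sigma$, so $s<b(\sigma)\leq b(\sigma')$, and the disjoint intervals in (\ref{eq:round}) cover $[0,b(\sigma'))$.

Give a word with $a$ ones the weight $Q^{-ka/m}$, and let $\Gamma(\sigma)$ be the total weight of $\W(\sigma)$. We prove by downward induction that
\begin{equation}\label{eq:gamma}
\Gamma(\sigma)\leq\frac{Q}{g(\phi(\sigma))}.
\end{equation}
Let $v=\phi(\sigma)$. Each tuple $(r_1,\ldots,r_m)$ in (\ref{eq:basic}) determines the chain $v,\phi(\sigma r_1),\ldots,\phi(\sigma r_1\cdots r_m)$. By (\ref{eq:round}), a given chain $v,v_2,\ldots,v_k$ arises from at most $g(v_2)\cdots g(v_k)$ tuples. The words (\ref{eq:basic}) therefore have total weight at most
$$Q^{-k}\sum_{r_1,\ldots,r_m}\ \prod_{i=1}^m\frac{Q}{g(\phi(\sigma r_1\cdots r_i))}\leq Q^{-k}Q^mf(v)=\frac{f(v)}Q<1 .$$
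Their concatenations have total weight at most $1/(1-f(v)/Q)=Q/g(v)$. This proves (\ref{eq:gamma}), and in particular $\Gamma(\emptyset)$ is finite.

On the other hand, by Lemma \ref{lem:words} and (\ref{eq:cond}), $\W(\emptyset)$ contains at least $Q^{kJ}$ words of equal length, each of weight $Q^{-kJ}$. For every $i\geq1$, the concatenations of $i$ of them are distinct words of $\W(\emptyset)$ with total weight at least $1$. Hence $\Gamma(\emptyset)$ is infinite, a contradiction.
\end{proof}

The proof is constructive, since the first tree $T(\sigma)$ whose root has $f\geq R$ is a $(Q,R,L)$-tree.

\subsection{An asymptotically optimal strategy}

\begin{theorem}\label{thm:main}
Let $k\geq1$ be fixed, and suppose that $d\to\infty$, $n/d\to\infty$ and $kd\leq y\leq(k+o(1))d$. Then both $t(d,n,y)$ and $\tb(d,n,y)$ are
$$(1+o(1))\,e^{1/k-1}\,kd\left(\frac nd\right)^{1/k}.$$
\end{theorem}
\begin{proof}
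Put $\rho=(en/d)^{1/k}$, so that the claimed value is $(1+o(1))kd\rho/e$.

In Theorem \ref{thm:count} we have $j=(1-o(1))d$, hence $\binom dj=e^{o(d)}$, and
$$B=\binom{n-d+j}{j}\Big/\binom dj\geq\frac{(n-d)^j}{j!\,\binom dj}.$$
By Stirling's formula $B^{1/(kj)}\geq(1-o(1))\rho$, which gives the lower bound.

For the upper bound we may take $y=kd$. If $k=1$, test the elements individually. Let $k\geq2$ and fix $0<\varepsilon<1$. The left-hand side of (\ref{eq:cond}) is at least $(JL)^{Jm}/(Jm)!$, and
$$\lim_{J\to\infty}\left(\frac{J^{Jm}}{J\,(Jm)!}\right)^{1/(Jm)}=\frac em .$$
So there is a $J$, depending only on $k$ and $\varepsilon$, such that (\ref{eq:cond}) holds whenever $L\geq(1+\varepsilon)(m/e)Q^{k/m}$. Choose
$$Q=\lceil\rho^m\rceil,\qquad R=\lceil(1-\varepsilon)Q\rceil,\qquad L=\left\lceil(1+\varepsilon)\frac meQ^{k/m}\right\rceil .$$
For large $\rho$ we have $R<Q$, and Theorems \ref{thm:tree} and \ref{thm:alg} apply with $H=Jm$.

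Since $n/Q\leq d\rho/e$ and $L/Q=(1+\varepsilon+o(1))m\rho/e$, the first term of (\ref{eq:alg}) is at most
$$\frac{1+\varepsilon+o(1)}{1-\varepsilon}\cdot\frac{kd\rho}{e}.$$
The other terms are $O(\rho)$, $O(d\rho^{m/k})$ and $O(d)$, with constants that depend only on $k$ and $\varepsilon$. All three are $o(d\rho)$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Arbitrary budgets}\label{sec:all}

A budget $y=(k+1)d-j$ falls short of $k+1$ responses per defective by $j$. The next theorem gives the price of this shortfall.

\begin{theorem}\label{thm:all}
Let $k\geq1$ be fixed, let $y=(k+1)d-j$ with $1\leq j\leq d$, and let $n/d$ be sufficiently large in terms of $k$. Put $M=d(n/d)^{1/(k+1)}$. The following hold, with implied constants that depend only on $k$.
\begin{itemize}
\item[(a)] $\tb(d,n,y)=\Theta\big(j(n/d)^{1/k}+M\big)$.
\item[(b)] $t(d,n,y)=\Omega\big(n^{1/k}+j(n/d)^{1/k}+M\big)$ and $t(d,n,y)=O\big(j(n/j)^{1/k}+M\big)$.
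\item[(c)] If $j=1$, $n\to\infty$ and $d=o(n^{1/k^2})$, then $t(d,n,y)=(1+o(1))(k!\,n)^{1/k}$.
\end{itemize}
\end{theorem}
\begin{proof}
In Theorem \ref{thm:count} we have $B\geq((n-d)/d)^j$, so $\tb(d,n,y)=\Omega(j(n/d)^{1/k})$. The same estimate for the larger budget $(k+1)d$ gives $\tb(d,n,y)=\Omega(M)$. The remaining lower bounds follow from Theorem \ref{thm:adv}.

For the upper bounds, run the block search with $k+1$ levels until it has found $d-j$ defectives or classified all elements. This takes $O(M)$ tests. The $n'$ remaining elements contain at most $j$ defectives. Classify them by the block search with $k$ levels, using at most $kj(n'/j)^{1/k}+kj+1$ tests. There are at most $(k+1)(d-j)+kj=y$ positive responses. Since $n'\leq n$, this proves (b).

For (a), put the list in uniformly random order. If $|D|<d-j$, then $n'=0$. Otherwise
$$E[n']=n-\frac{(d-j)(n+1)}{|D|+1}\leq\frac{(j+1)n}{d+1}\leq\frac{2jn}d ,$$
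and the bound follows from Jensen's inequality.

For (c), at most one defective remains after the first phase. Give the remaining elements distinct $k$-subsets of $\{1,\ldots,\tau\}$, where $\tau=\lceil(k!\,n)^{1/k}\rceil+k$, and let the $i$-th pool consist of the elements whose subset contains $i$. These $\tau$ tests identify the defective, if there is one, with $k$ positive responses. The assumption on $d$ gives $M=o(n^{1/k})$.
\end{proof}

The bounds in (b) match when $j=\Theta(d)$ and when $j=O(1)$. In particular, two and a half positive responses per defective are better than two by at most a constant factor.

\begin{corollary}
Let $\kappa\geq1$ be a fixed real number and let $n/d$ be sufficiently large. Then $t(d,n,\lfloor\kappa d\rfloor)$ and $\tb(d,n,\lfloor\kappa d\rfloor)$ are both $\Theta\big(d(n/d)^{1/\lfloor\kappa\rfloor}\big)$, with constants that depend only on $\kappa$.
\end{corollary}

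One might expect the upper bound in (b) to be tight for every $j$. Our last result shows that it is not. For $k=2$ that bound has order at least $\sqrt{jn}$, but if $d\leq n^{1/4}$ then $O(\sqrt n)$ tests suffice for $j$ up to about $\log_2d$.

\begin{theorem}\label{thm:log}
If $j\geq1$ and $n\geq d\geq(j+2)2^j$, then $t(d,n,3d-j)\leq3\sqrt n+O(dn^{1/4})$.
\end{theorem}
\begin{proof}
Arrange the elements in a $p\times p$ array, where $p=\lceil\sqrt n\rceil$ and some cells may be empty, and test every column. To {\em search} part of a column means to apply Lemma \ref{lem:block} to it with two levels and $q=\lceil\sqrt p\rceil$. If at most $d-j$ columns are positive, search them all. This gives at most $(d-j)+2d$ positive responses.

Otherwise we proceed in rounds. We maintain a set $G$ of positive columns whose first $z$ rows are known to be good, starting with all positive columns and $z=0$. A round splits $G$ into two halves, as equally as possible, and {\em scans} each half. That is, it tests rows $z+1,z+2,\ldots$ of that half until one is positive. Let $G''$ be a half whose scan stops last, at row $z'$, and let $G'$ be the other half.
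\begin{itemize}
\item In each column of $G'$, search the part outside the positive row. If this finds no defective, then the element in the positive row is defective and needs no test. Otherwise test that element individually.
\item Test individually the elements in the positive row of $G''$, and let $w\geq1$ be the number of defectives among them. The next round uses $z'$ and the columns of $G''$ other than these $w$.
\end{itemize}
After the last round, search the unclassified parts of the positive columns.

Charge each positive response to a defective in its pool. The responses of a search go to the defectives that it finds, two to each. The test of a column of $G'$ goes to a defective outside the positive row, if there is one. Then each defective is charged at most three times. Call it {\em cheap} if it is charged at most twice. The defectives in the positive row of $G'$ are cheap, and so are $w-1$ of those in the positive row of $G''$. So a round guarantees at least $w$ new cheap defectives.

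We stop as soon as $j$ cheap defectives are guaranteed. This takes at most $j$ rounds and leads to at most $3d-j$ positive responses. A round after which we continue has $w<j$, so it leaves at least $|G|/2-j$ columns. Initially $|G|>d-j\geq(j+1)2^j$. After $i\leq j-1$ such rounds we thus have $|G|\geq(j+1)2^{j-i}-2j\geq2$, and all the rounds can be carried out.

There are $p$ column tests. The scans of a round use at most $2(z'-z)$ tests, hence at most $2p$ in total. There are at most $2d$ individual tests in the rounds, since $|G|$ at least halves each time. Each of the at most $d$ positive columns is searched at most once, at a total cost of $O(d\sqrt p)$ tests.
\end{proof}

For $k\geq2$, the order of $t(d,n,y)$ in the rest of the range $1\ll j\ll d$ remains open. So does the leading constant when $y/d$ tends to a non-integer greater than $2$.

\end{document}
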